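# On the Stochastic Optimality of Myopic Multi-Server Scheduling for Symmetric Unit-Capacity Task Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controller that, in every slot, assigns $K$ servers to $K$ out of $M$ independent and statistically identical nodes. Each node stores at most one task, and its queue is observed only when it is scheduled. A full queue is full in the next slot with probability $a$ if scheduled and $q$ otherwise. For an empty queue the corresponding probabilities are $b$ and $p$. Iannello, Simeone and Spagnolini proved that the myopic policy (MP) maximizes the expected throughput if $M/K$ is an integer and $a\le b\le p\le q$. They left non-integer ratios open.

We remove the integrality assumption, and we replace their ordering by the much weaker requirement that $p\le q$ and that either $a\le q$ or $q\le b$. Within this class we obtain two exact conditions. The MP maximizes the number of completed tasks in the stochastic order, for all $M$, $K$, horizons and initial beliefs, if and only if $bq\le a+p-ap$. For any fixed $K\ge2$, it maximizes the expected $\beta$-discounted throughput, for all $M$, horizons and initial beliefs, if and only if $\beta(b+q-a-p)\le1$. Both conditions hold under the original ordering. Multi-server counterexamples show that the requirement "$a\le q$ or $q\le b$" cannot be dropped.

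## I. Introduction and System Model

A scheduler that cannot inspect its queues has to infer their contents from the outcomes of its own decisions. We study the model of this situation introduced by Iannello, Simeone and Spagnolini [1]. In each slot a *centralized controller* (CC) assigns $K\ge1$ servers to $K$ distinct nodes out of $M>K$. A scheduled node completes its task if it has one, and otherwise its server stays idle. Tasks arrive and expire at random, unseen by the CC. The *myopic policy* (MP) schedules the $K$ nodes that are most likely to hold a task. We ask when no other policy does better.

### A. Markov Formulation

Let $Q_i(t)\in\{0,1\}$ be the content of the queue of node $i$ in slot $t$. Given the scheduling decisions, the queues make independent transitions. As in [1], $p_{xy}^{(u)}$ is the probability of a transition from $x$ to $y$, with $u=1$ for a scheduled node and $u=0$ otherwise. We abbreviate

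$$a=p_{11}^{(1)},\qquad b=p_{01}^{(1)},\qquad q=p_{11}^{(0)},\qquad p=p_{01}^{(0)},$$

and set $\delta_0=q-p$ and $\delta_1=a-b$.

### B. Related Work and Contributions

The main theorem of [1] (Theorem 3 there) states that the MP maximizes the expected discounted throughput if

$$M/K\ \text{is an integer}\qquad\text{and}\qquad a\le b\le p\le q. \tag{1}$$

We allow arbitrary $M$ and $K$, and our two theorems assume only that

$$p\le q,\qquad\text{and}\qquad a\le q\ \text{ or }\ q\le b. \tag{2}$$

Given $p\le q$, this excludes only the case $b<q<a$. Of the twelve strict orderings of the four probabilities with $p<q$, condition (1) admits one and condition (2) admits ten.

**Main Contributions:** Under (2), Theorem 4 shows that the MP maximizes the number of completed tasks *in the stochastic order*, for all $M$ and $K$, if and only if

$$bq\le a+p-ap. \tag{3}$$

Inequality (3) holds whenever $b\le\max\{a,p\}$, and hence under the ordering in (1). This settles the non-integer case posed in [1]. It also strengthens the conclusion from the mean to every tail probability.

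Again under (2), Theorem 6 shows that for each $K\ge2$ the MP maximizes the expected $\beta$-discounted throughput, for all $M$, if and only if

$$\beta(\delta_0-\delta_1)\le1. \tag{4}$$

Outside (2) our results are partial. Proposition 5 gives a sufficient condition for throughput optimality that needs no ordering, and Proposition 8 gives counterexamples with $b<q<a$. Queues of capacity larger than one are not treated.

**Related Work:** The problem is a restless multi-armed bandit; see [2] for a survey. When the transitions do not depend on the action and $a=q\ge b=p$, the MP is optimal in expectation for $K=1$ [3] and for every $K$ [4]. It is observed in [1] that this setting and (1) do not contain one another. Both satisfy (2) and (3), so Theorem 4 contains both results. For $a=q<b=p$, the MP can fail with four nodes [3], so the assumption $p\le q$ cannot be dropped from Theorem 4.

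Arbitrary ratios $M/K$ have been handled for particular action-dependent transitions. Liu and Zhao [5] prove myopic optimality for a holding-cost problem whose Markovian instance has $q=1$, $a=0$ and $b=p$. Blasco and Gündüz [6] prove it for energy-harvesting nodes whose belief is reset to zero by service, which here means $a=b=0$. These models have features that ours lacks, such as non-Markovian arrivals or random node availability. Monotone affine arms that are reset when played are studied in [7]. All these results are sufficient conditions for optimality in expectation.

We borrow the strategy of exchanging two nodes from [1], [3], [4]. Inequality (13) below is a distributional, action-dependent counterpart of [3, Lemma 3] and [4, Lemma 3(A)]. Proposition 5 bounds increments of the value function, in the manner of [6], [8]. The proofs in [1], [3], [4] rely on an explicit list structure of the MP, which is not available under (2). We work with the optimal value function instead, and use convexity to reduce all exchanges to one inequality for a supporting line.

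*Notation:* Vectors are in bold, and $f(x,\mathbf r)$ singles out the first argument of $f$. A *supporting line* of $f:[0,1]\to\mathbb R$ at $x$ is an affine function $\ell\le f$ with $\ell(x)=f(x)$.

## II. Problem Formulation

### A. Problem Definition

The initial queues are independent, with $\Pr[Q_i(1)=1]=\omega_i(1)$. In slot $t$ a policy selects a set $\mathcal U(t)$ of $K$ nodes, possibly at random, on the basis of all earlier decisions and observations. It then observes the queues of these nodes. The number of tasks completed by slot $T$ is

$$N_T=\sum_{t=1}^T\sum_{i\in\mathcal U(t)}Q_i(t).$$

Fix $M$ and $K$. The MP is *stochastically optimal* if it maximizes $\Pr[N_T\ge j]$ for every $T$, $j$ and $\boldsymbol\omega(1)$. For $0\le\beta\le1$, it is *$\beta$-optimal* if, for every $T$ and $\boldsymbol\omega(1)$, it maximizes the throughput

$$\mathrm E\sum_{t=1}^T\beta^{t-1}(N_t-N_{t-1})=(1-\beta)\sum_{t=1}^{T-1}\beta^{t-1}\mathrm EN_t+\beta^{T-1}\mathrm EN_T .$$

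The right-hand side shows that stochastic optimality implies $\beta$-optimality for every $\beta$.

### B. Transition Probabilities

Given the history, the queues remain independent. Their law is described by the *beliefs* $\omega_i(t)$, the conditional probabilities that they are full. A scheduled node with belief $x$ completes a task and moves to belief $a$ with probability $x$. Otherwise it moves to belief $b$. An unscheduled node moves to belief

$$\hat x=xq+(1-x)p=p+\delta_0x. \tag{5}$$

### C. Optimality Equations

Fix a nondecreasing function $\phi$ on the nonnegative integers. Let $V_n^k(\boldsymbol\omega)$ be the largest value of $\mathrm E\,\phi(k+N_n)$ from the belief vector $\boldsymbol\omega$. Then $V_0^k=\phi(k)$, and dynamic programming gives

$$V_n^k(\boldsymbol\omega)=\max_{|\mathcal U|=K}V_n^k(\boldsymbol\omega|\mathcal U),\qquad V_n^k(\boldsymbol\omega|\mathcal U)=\mathrm E\,V_{n-1}^{k+X}(\boldsymbol\omega'). \tag{6}$$

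Here $X$ is the number of tasks completed in the current slot and $\boldsymbol\omega'$ is the next belief vector. The function $V_n^k$ is symmetric in the beliefs.

From now on we omit the counter $k$, and every statement about $V_n$ is meant for all $k$. A superscript $+$ raises the counter by one, and $++$ raises it by two.

We often single out one or two nodes in (6). We then write $G$ for $V_{n-1}$ as a function of their beliefs alone. The other beliefs are set to their next values, and the counter includes the tasks just completed by the other nodes. Thus $G$ is a random function, whose law depends only on the beliefs of the other nodes and on which of them are scheduled. For example,

$$V_n(x,\mathbf r|\mathcal U)=\begin{cases}\mathrm E[xG^+(a)+(1-x)G(b)],&1\in\mathcal U,\\ \mathrm E[G(\hat x)],&1\notin\mathcal U.\end{cases} \tag{7}$$

## III. Optimality of the Myopic Policy

### A. Structure of the Myopic Policy

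A set of $K$ nodes with the largest beliefs is called *myopic*. The MP selects such a set in each slot, breaking ties arbitrarily. Under the ordering in (1), it can be run without knowing the values of the transition probabilities (compare [1, Proposition 1] and [5, Lemma 3]).

**Proposition 1.** *If $a\le b\le p\le q$, the following rule implements the MP for any $M$ and $K$. List the nodes by decreasing initial belief. In each slot schedule the first $K$ nodes. Then move them to the end of the list, with those found empty ahead of those found full.*

*Proof:* By (5), the unscheduled beliefs keep their order and become at least $p$. The scheduled beliefs become $b$ or $a$, and $p\ge b\ge a$. Hence the list stays sorted. ∎

If $K$ divides $M$, this rule is a fixed periodic schedule, which is what allows the closed-form calculation in [1]. For other ratios the schedule depends on the observations.

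### B. Stochastic Optimality

We say that the *exchange property* holds at $n$ if $V_n(\boldsymbol\omega|\mathcal U)$ never decreases when a node of $\mathcal U$ is replaced by an unscheduled node whose belief is at least as large. Any set can be turned into any myopic set by such replacements. The property therefore implies that every myopic set attains the maximum in (6).

**Lemma 2.** *Let $p\le q$. Then $V_n(\cdot|\mathcal U)$ and $V_n$ are nondecreasing in the counter, and nondecreasing and convex in each belief. The former is affine in each scheduled belief. If also $a\le b$, then for every $\mathcal U$,*

$$V_n(1,\mathbf r|\mathcal U)\le V_n^+(0,\mathbf r|\mathcal U),\qquad V_n(1,\mathbf r)\le V_n^+(0,\mathbf r). \tag{8}$$

*Proof:* The claims about $V_0$ are clear, and we proceed by induction using (7). Affinity, convexity, and monotonicity in the counter and in an unscheduled belief are immediate.

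The slope in a scheduled belief is $\mathrm E[G^+(a)-G(b)]$. If $a\ge b$, it is nonnegative by monotonicity. If $a<b$, it is nonnegative because $G(b)\le G(1)\le G^+(0)\le G^+(a)$.

For $a\le b$, the first inequality in (8) follows from $G^+(a)\le G^+(b)$ if $1\in\mathcal U$. It follows from $G(q)\le G(1)\le G^+(0)\le G^+(p)$ if $1\notin\mathcal U$. Maximizing over $\mathcal U$ gives the claims about $V_n$. ∎

Let $\mathcal R$ be the set of vectors of length $M-2$ whose entries lie in $[p,q]$, except for at most $K-1$ entries that lie in $\{a,b\}$. The next lemma is our sufficient condition for optimality.

**Lemma 3.** *Let $p\le q$ and $n\ge0$. Suppose that, for every $\mathbf r\in\mathcal R$,*

$$V_n^+(a,\cdot,\mathbf r)\ \text{ has a supporting line }\ell\text{ at }q\text{ with }\ \ell(p)\ge V_n(b,q,\mathbf r). \tag{9}$$

*Then, for $\mathbf r\in\mathcal R$ and $0\le y\le x\le1$,*

$$xV_n^+(a,\hat y,\mathbf r)+(1-x)V_n(b,\hat y,\mathbf r)\ \ge\ yV_n^+(a,\hat x,\mathbf r)+(1-y)V_n(b,\hat x,\mathbf r), \tag{10}$$

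*and the exchange property holds at $n+1$.*

*Proof:* Denote the left side of (10) by $H(x,y)$, so that the right side is $H(y,x)$. By (5) and (9),

$$H(1,y)\ge\ell(\hat y)=y\ell(q)+(1-y)\ell(p)\ge H(y,1).$$

Write $x=t+(1-t)y$ with $t\in[0,1]$. Since $H$ is affine in its first argument and convex in its second,

$$H(x,y)=tH(1,y)+(1-t)H(y,y)\ge tH(y,1)+(1-t)H(y,y)\ge H(y,x).$$

When two nodes are exchanged, exactly $K-1$ of the other nodes are scheduled. The next beliefs of the other nodes therefore form a vector in $\mathcal R$. Averaging (10) over their outcomes gives the exchange property. ∎

**Theorem 4.** *Assume (2). The MP is stochastically optimal for all $M$ and $K$ if and only if $bq\le a+p-ap$. If this inequality fails, a counterexample exists with $M=3$, $K=2$ and $T=2$.*

*Proof of sufficiency:* It is enough to prove the exchange property at every $n$ and for every $\phi$. The MP then attains (6), in particular when $\phi$ is the indicator of $[j,\infty)$.

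Suppose first that $a\le q$. Appendix A proves (9) for every $n$, and Lemma 3 applies.

If $a>q$, then (2) gives $q\le\min\{a,b\}$. Any set scheduled in one slot is then myopic in the next. We claim that the exchange property holds at $n$, and that $V_n(\boldsymbol\omega|\mathcal U)$ is the value of scheduling $\mathcal U$ in all $n$ slots. The second claim is trivial for $n=1$, and for $n>1$ it follows from both claims at $n-1$. It shows that $V_n(\boldsymbol\omega|\mathcal U)$ is one fixed symmetric function of the scheduled beliefs. This function is nondecreasing by Lemma 2, which gives the first claim.

*Proof of necessity:* Let $bq>a+p-ap$, so that $q>a$. Take $K=2$ and $\boldsymbol\omega(1)=(1,1,y)$, where $y<1$ is so close to $1$ that $\hat y>a$. Up to symmetry, the MP schedules $\{1,2\}$ and then $\{1,3\}$. Let $\pi$ schedule $\{1,3\}$ and then $\{2,3\}$.

Neither schedule depends on the observations, so we may compare them conditionally on $Q_3(1)$. If $Q_3(1)=1$, then $N_2$ has the same law under both. If $Q_3(1)=0$, it is distributed as

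$$2+B_a+B_p\ \text{ under the MP},\qquad 1+B_b+B_q\ \text{ under }\pi,$$

where the $B$'s are independent Bernoulli variables with the indicated means. Hence $\pi$ increases $\Pr[N_2\ge3]$ by $(1-y)[bq-(a+p-ap)]>0$. ∎

### C. Throughput Optimality

We first give a sufficient condition that does not use (2).

**Proposition 5.** *If $\beta(|\delta_0|+|\delta_1|)\le1$, the MP is $\beta$-optimal for all $M$ and $K$.*

*Proof:* Put $u=\beta\delta_0$ and $v=\beta\delta_1$, so that $|u|+|v|\le1$. Choose an interval $I$ from the table below. In the second row $I=[0,\infty)$ if $u=0$, and in the last row $\lambda=1/(1-uv)$.

| Signs | $I$ | $uI$ lies in | $1+vI$ lies in |
|---|---|---|---|
| $u\ge0,\ v\le0$ | $[0,1]$ | $[0,u]$ | $[u,1]$ |
| $u\ge0,\ v>0$ | $[0,1/u]$ | $[0,1]$ | $[1,1/u]$ |
| $u<0,\ v\ge0$ | $[-1,-1/u]$ | $[-1,-u]$ | $[-u,-1/u]$ |
| $u<0,\ v<0$ | $[u\lambda,\lambda]$ | $[u\lambda,u^2\lambda]$ | $[u^2\lambda,\lambda]$ |

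The last entry uses $u^2+uv\le|u|\le1-|v|$. In every row, $I$ contains $0$, $uI$ and $1+vI$, and no point of $uI$ exceeds a point of $1+vI$.

Let $W_n$ be the optimal throughput over $n$ slots. We show by induction that its difference quotients in each belief lie in $I$. This holds for $W_0=0$. For a fixed first action, the difference quotients lie in $1+vI$ for a scheduled node and in $uI$ for an unscheduled one. Taking the maximum over actions preserves the bounds given by $I$.

Now consider two nodes with beliefs $x\ge y$, and regard $W=W_{n-1}$ as a function of their next beliefs. Scheduling the first node instead of the second gains

$$(x-y)\big(1+\beta\,\mathrm E[W(a,\hat y)-W(b,\hat y)]\big)-\beta\,\mathrm E\big[y\big(W(a,\hat x)-W(a,\hat y)\big)+(1-y)\big(W(b,\hat x)-W(b,\hat y)\big)\big].$$

This equals $(x-y)(1+vs-us')$ for some $s,s'\in I$, and so it is nonnegative. ∎

**Theorem 6.** *Assume (2), and fix $K\ge2$ and $0\le\beta\le1$. The MP is $\beta$-optimal for all $M$ if and only if $\beta(\delta_0-\delta_1)\le1$. If this inequality fails, a counterexample exists with $M=K+1$ and $T=2$.*

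*Proof:* Suppose that (4) holds. If $\delta_1\ge0$, then $bq\le a$, so (3) holds and Theorem 4 applies. If $\delta_1<0$, then (4) is the hypothesis of Proposition 5.

Suppose that (4) fails. Then $q-a>1-b+p\ge0$, so the example in the proof of Theorem 4 is available. Add $K-2$ initially full nodes, which both policies schedule in both slots. The first policy is still myopic. The throughput of $\pi$ exceeds its throughput by $(1-y)[\beta(b+q-a-p)-1]>0$. ∎

The two criteria do differ. For $a=p=0$ and $b=q=1/2$, the MP is $\beta$-optimal for all $\beta$, $M$ and $K$. Yet it is not stochastically optimal for $M=3$ and $K=2$.

### D. Extension to the Infinite-Horizon Case

**Corollary 7.** *Assume (2) and (4), and let $M$ and $K$ be arbitrary. If $\beta<1$, the MP maximizes the infinite-horizon discounted throughput. If $\beta=1$, it maximizes both the lower and the upper limit of $\mathrm EN_T/T$.*

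*Proof:* The sufficiency argument for Theorem 6 holds for every $K\ge1$, and the MP does not depend on $T$. Let $T\to\infty$ in the finite-horizon comparison with any other policy. For $\beta<1$, the slots after $T$ contribute at most $K\beta^T/(1-\beta)$. ∎

## IV. Suboptimality of the Myopic Policy for $b<q<a$

If $p\le q$ and $b<q<a$, then (3) and (4) both hold automatically. The MP can nevertheless fail.

**Proposition 8.** *Let $p=0$.*

*a) If $b<q^3$ and $q<a$, the MP is not stochastically optimal for $M=4K+1$ and all sufficiently large $K$. The failure occurs at $T=4$.*

*b) Let $b=0$, $a=1$, $4/5<q<1$ and $K=2$. There is a constant $\gamma>0$ such that, for all large $T$ and $M=2T+1$, some policy exceeds the value of $\mathrm EN_T$ under the MP by at least $\gamma T$, from a suitable initial belief.*

*Proof:* See Appendix B. ∎

Part a) shows that the boundary $a=q$ in (2) is exact when $p=0$ and $b<q^3$. For these parameters, Theorem 4 and Proposition 8 together say that the MP is stochastically optimal for all $M$ and $K$ if and only if $bq\le a\le q$.

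## V. Conclusions

For symmetric unit-capacity queues with $a\le b\le p\le q$, the MP is optimal for every ratio $M/K$, and it is optimal in distribution. In the larger class (2), inequality (3) characterizes stochastic optimality over all system sizes, and inequality (4) does the same for throughput optimality. In both cases a two-slot test decides the matter for all horizons. Exact characterizations for $b<q<a$, for $p>q$ and for larger queue capacities are not obtained here.

## Appendix A: Proof of Theorem 4 for $a\le q$

Assume $p\le q$, $a\le q$ and (3). We prove (9) by induction on $n$. For $n=0$, take the constant line $\ell=\phi(k+1)$.

Let $n\ge1$, and suppose that (9) holds at $0,\dots,n-1$. By Lemma 3, inequality (10) holds at $n-1$, and the exchange property holds at $1,\dots,n$. We use the monotonicity and convexity in Lemma 2 without further mention.

For $1\le m\le n$ and $\mathbf r\in[0,1]^{M-1}$, define $L_m(x;\mathbf r)=V_m(x,\mathbf r|\mathcal U)$, where $\mathcal U$ consists of node 1 and the nodes with the $K-1$ largest entries of $\mathbf r$. Put $L_0=V_0$. The exchange property has two consequences.

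- **(P1)** The function $L_m(\cdot\,;\mathbf r)$ is affine and nondecreasing. It supports $V_m(\cdot,\mathbf r)$ at every $x$ that is exceeded by at most $K-1$ entries of $\mathbf r$, and in particular at $x=1$.
- **(P2)** $L_m(x;\mathbf r)\ge V_m(x,\mathbf r|\mathcal U)$ whenever $1\in\mathcal U$.

We also need an elementary fact. Let $f$ be nondecreasing and convex on $[0,1]$, with a supporting line $\ell$ at $1$. Let $s,t\ge0$ and $x,y,z\in[0,1]$. Then

$$y\le x\ \text{ and }\ sx+ty\le(s+t)z\quad\Longrightarrow\quad sf(x)+t\ell(y)\le(s+t)f(z). \tag{11}$$

To see this, we may assume $s+t=1$. The function $\rho=f-\ell$ is convex, nonnegative and zero at $1$, so it is nonincreasing. With $w=sx+ty\le x$, we get

$$f(z)\ge\ell(w)+\rho(w)\ge\ell(w)+s\rho(x)=sf(x)+t\ell(y).$$

**Step 1: One extra task compensates for lowering a belief from $1$ to $a$.** We show that, for $m\le n$,

$$V_m(1,\mathbf r|\mathcal U)\le V_m^+(a,\mathbf r|\mathcal U)\ \text{ if }1\in\mathcal U,\qquad V_m(1,\mathbf r)\le L_m^+(a;\mathbf r). \tag{12}$$

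For $m=0$ only the second inequality is meant, and it is clear. Suppose that it holds at $m-1$. Then $G(1)\le G^+(a)$ in the expansion (7) of $V_m$, and so

$$G(a)\le aG(1)+(1-a)G(0)\le aG^+(a)+(1-a)G(b).$$

Raising the counter by one and averaging gives the first inequality at $m$. The second then follows from (P1).

**Step 2: A two-node inequality.** Suppose that, for some $m\le n$,

$$V_m(b,\mathbf r)\le L_m^+(p;\mathbf r)\qquad\text{for all }\mathbf r\in[0,1]^{M-1}. \tag{13}$$

Fix any $\mathbf r'\in[0,1]^{M-2}$, and put $G(x,y)=V_m(x,y,\mathbf r')$ and $\bar a=\max\{a,p\}$. We claim that, if $p\le c\le1$ and $c\bar a+(1-c)p\le z\le1$, then

$$cG^+(a,\hat b)+(1-c)G(b,\hat b)\le pG^{++}(a,z)+(1-p)G^+(b,z). \tag{14}$$

For $x\in\{a,b\}$, let $\ell_x=L_m^+(\cdot\,;x,\mathbf r')$. This line supports $G^+(x,\cdot)$ at $1$. By (12) and (13), we have $G(x,1)\le\ell_x(\bar a)$ and $G(x,b)\le\ell_x(p)$. Hence, for $t\in[0,1]$,

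$$tG(x,1)+(1-t)G(x,b)\le\ell_x\big(t\bar a+(1-t)p\big). \tag{15}$$

Moreover $\hat b\le p+(1-p)b$, so that

$$G(x,\hat b)\le pG(x,1)+(1-p)G(x,b). \tag{16}$$

First take $x=a$. Using (16), then (15) with $t=c$, and the symmetry of $G$, we obtain

$$\begin{aligned}cG(a,\hat b)&\le p\big[cG(a,1)+(1-c)G(a,b)\big]+(c-p)G(a,b)\\&\le pG^+(a,z)+(c-p)G(b,a).\end{aligned} \tag{17}$$

Next take $x=b$. By (16) and (15) with $t=p$, we have $G(b,\hat b)\le\ell_b(y)$, where $y=p\bar a+(1-p)p\le\bar a$. Also,

$$(c-p)\bar a+(1-c)y=(1-p)\big[c\bar a+(1-c)p\big]\le(1-p)z.$$

Therefore (11) gives

$$(c-p)G^+(b,a)+(1-c)G(b,\hat b)\le(c-p)G^+(b,\bar a)+(1-c)\ell_b(y)\le(1-p)G^+(b,z). \tag{18}$$

Raise the counter in (17) by one and add (18). The terms $(c-p)G^+(b,a)$ cancel, and (14) remains.

**Step 3: Inequality (13) holds for every $m\le n$.** It is clear for $m=0$. Suppose that it holds at $m-1$. We first show that

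$$V_m(b,\mathbf r|\mathcal U)\le V_m^+(p,\mathbf r|\mathcal U)\qquad\text{if }1\in\mathcal U. \tag{19}$$

For $b\le p$ this is monotonicity. Let $b>p$, and expand both sides by (7). By (13) at $m-1$, the function $G^+$ has a supporting line $\ell$ at $1$ with $G(b)\le\ell(p)$. Since $(b-p)+(1-b)p=(1-p)b$, inequality (11) yields

$$\begin{aligned}bG^+(a)+(1-b)G(b)&\le pG^{++}(a)+(b-p)G^+(1)+(1-b)\ell(p)\\&\le pG^{++}(a)+(1-p)G^+(b).\end{aligned}$$

Averaging proves (19).

Now let $\mathcal U$ be myopic for $(b,\mathbf r)$. If $1\in\mathcal U$, then (13) follows from (19) and (P2). Otherwise, let $c\ge b$ be the smallest belief in $\mathcal U$. It is the $K$th largest entry of $\mathbf r$.

If $c\le p$, then (P1) gives $V_m(b,\mathbf r)\le V_m(p,\mathbf r)=L_m(p;\mathbf r)\le L_m^+(p;\mathbf r)$.

If $c>p$, single out node 1 and a node of $\mathcal U$ with belief $c$. Then

$$V_m(b,\mathbf r)=\mathrm E\big[cG^+(a,\hat b)+(1-c)G(b,\hat b)\big],$$

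$$L_m^+(p;\mathbf r)=\mathrm E\big[pG^{++}(a,\hat c)+(1-p)G^+(b,\hat c)\big].$$

Since $\bar a\le q$, we have $\hat c\ge c\bar a+(1-c)p$. Thus (14) at $m-1$, with $z=\hat c$, proves (13) at $m$.

**Step 4: Proof of (9) at $n$.** Let $\mathbf r\in\mathcal R$. At most $K-1$ entries of $(a,\mathbf r)$ exceed $q$. By (P1), the line $L_n^+(\cdot\,;a,\mathbf r)$ supports $V_n^+(a,\cdot,\mathbf r)$ at $q$. It remains to prove that

$$V_n(b,q,\mathbf r)\le L_n^+(p;a,\mathbf r). \tag{20}$$

No entry of $\mathbf r$ exceeds $\max\{b,q\}$. We can thus choose a myopic set $\mathcal U$ for $(b,q,\mathbf r)$ that contains node 2 if $b\le q$, and node 1 if $b>q$. Let $G$ be obtained from $V_{n-1}$ by singling out nodes 1 and 2, with the other nodes scheduled as in $\mathcal U$. If $\mathcal U$ contains only one of the two nodes, then (P2) gives

$$L_n^+(p;a,\mathbf r)\ge\mathrm E\big[pG^{++}(a,\hat a)+(1-p)G^+(b,\hat a)\big]. \tag{21}$$

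*Case 1: $b\le q$ and $1\notin\mathcal U$.* The left side of (20) is $\mathrm E[qG^+(a,\hat b)+(1-q)G(b,\hat b)]$. We have $\hat a\ge p$ and $\hat a=qa+(1-a)p\ge qa+(1-q)p$. Hence $\hat a\ge q\bar a+(1-q)p$. Now (20) follows from (21) and from (14) with $c=q$ and $z=\hat a$.

*Case 2: $b>q$ and $2\notin\mathcal U$.* The left side of (20) is $\mathrm E[bG^+(a,\hat q)+(1-b)G(b,\hat q)]$. Here $b>p$ and $b>a$, so (8) is available. By (3) and $\delta_0\le1-p$,

$$b\hat q=bp+\delta_0bq\le p+\delta_0\big(p+(1-p)a\big)\le p+(1-p)\hat a.$$

Put $x=\min\{1,(1-p)\hat a/(b-p)\}$. Then $b\hat q\le p+(b-p)x$. By convexity, (8) and $a<b$,

$$bG^+(a,\hat q)\le pG^+(a,1)+(b-p)G^+(a,x)\le pG^{++}(a,\hat a)+(b-p)G^+(b,x).$$

Let $\ell_b$ be as in Step 2, with $m=n-1$. By (P1) and (8), we have $G(b,\hat q)\le G(b,1)\le\ell_b(0)$. Since $(b-p)x\le(1-p)\hat a$, inequality (11) with $y=0$ gives

$$(b-p)G^+(b,x)+(1-b)G(b,\hat q)\le(1-p)G^+(b,\hat a).$$

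Adding the last two displays, averaging and using (21) proves (20).

*Case 3: $1,2\in\mathcal U$.* Let $F(x,y)=V_n(x,y,\mathbf r|\mathcal U)$. This function is symmetric, and it is affine and nondecreasing in each argument. By (P2), it suffices to show that $F(q,b)\le F^+(a,p)$. The following three subcases cover all possibilities.

*(i) $b\le p$.* By (12), $F(q,b)\le F(1,p)\le F^+(a,p)$.

*(ii) $a\le b$.* Put $s=a+p-ap$. We use monotonicity, then (8), then (3), and then monotonicity again:

$$\begin{aligned}F(q,b)&\le bq\,F(1,1)+(1-bq)F(1,0)\\&\le bq\,F^+(1,0)+(1-bq)F^+(0,0)\\&\le sF^+(1,0)+(1-s)F^+(0,0)\le F^+(a,p).\end{aligned}$$

*(iii) $p<b<a$.* Since $a\le q$, the numbers $x=(a-p)/\delta_0$ and $y=(b-p)/\delta_0$ satisfy $0<y<x\le1$. Also $\hat x=a$ and $\hat y=b$. Exactly $K-2$ of the other nodes are scheduled, so the next beliefs of the other nodes form a vector in $\mathcal R$. Inequality (10) at $n-1$, with the counter raised by one, reads

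$$xG^{++}(a,b)+(1-x)G^+(b,b)\ge yG^{++}(a,a)+(1-y)G^+(b,a).$$

After averaging, this says that $F^+(x,0)\ge F(1,y)$. Consequently,

$$\begin{aligned}F(q,b)&=qF(1,b)+(1-q)F(0,b)\\&\le pF(1,1)+\delta_0F(1,y)+(1-q)F(b,0)\\&\le pF^+(a,1)+\delta_0F^+(x,0)+(1-q)F^+(p,0)\\&\le pF^+(a,1)+(1-p)F^+(a,0)=F^+(a,p).\end{aligned}$$

The first inequality uses $p+\delta_0=q$ and $p+\delta_0y=b\ge qb$. The second uses (12), the bound just obtained, and (19). The third uses $\delta_0+1-q=1-p$ and $\delta_0x+(1-q)p=a-pq\le(1-p)a$.

This proves (20) and completes the induction. ∎

## Appendix B: Proof of Proposition 8

Let $M=KT+1$. Node 1 has initial belief $1$, and all other nodes have initial belief $z\in(0,1)$. In part a), take $T=4$ and choose $z$ with $zq^3>b$. In part b), take $z=1/2$.

Call a node other than node 1 *fresh* if it has never been scheduled. Its belief in slot $t+1\le T$ is $c_t=zq^t$, and $b<c_t<a$. A node last found empty has belief at most $b$, because $p=0$. The MP therefore starts on node 1 and on $K-1$ fresh nodes. Afterwards each server stays at its node after completing a task, and moves to a fresh node after an idle slot. Reserving $T$ fresh nodes for each server makes the servers independent.

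Let $\pi$ start all $K$ servers on fresh nodes and follow the same rule, with one exception. The lowest-numbered server that is idle in slot 1, if there is one, moves to node 1 in slot 2.

**Part a).** It suffices to find $\xi>1$ for which $\pi$ has the larger value of $\mathrm E\,\xi^{N_4}$. Consider one server that follows the rule above, and let $Y_t$ be the number of tasks it completes in slots $t,\dots,4$. Let $g_t$ and $f_t$ be the expectations of $\xi^{Y_t}$ given that its queue in slot $t$ is full or empty, respectively. Then $g_4=\xi$, $f_4=1$, and

$$g_t=\xi\big[ag_{t+1}+(1-a)f_{t+1}\big],\qquad f_t=c_tg_{t+1}+(1-c_t)f_{t+1}.$$

Put $h=zg_1+(1-z)f_1$ and $f'=qg_2+(1-q)f_2$. Conditioning on the outcomes of slot 1 gives

$$\mathrm E^{MP}\xi^{N_4}=g_1h^{K-1},\qquad \mathrm E^{\pi}\xi^{N_4}=(zg_1)^K+\big(h^K-(zg_1)^K\big)\frac{f'}{f_1}.$$

Since $zg_1<h$, the ratio of the second value to the first tends to $hf'/(g_1f_1)$ as $K\to\infty$. Let $\theta_t=g_t/f_t$. From $f_1=zf'+(1-z)f_2$ we obtain

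$$hf'-g_1f_1=(1-z)f_1f_2\,(1-q+q\theta_2-\theta_1). \tag{22}$$

The recursion gives $\theta_4=\xi$ and

$$\theta_t=\frac{\xi a}{c_t}-\frac{a-c_t}{c_t}\cdot\frac{\xi}{c_t\theta_{t+1}+1-c_t}.$$

As $\xi\to\infty$, it follows successively for $t=3,2,1$ that $\theta_t/\xi\to a/c_t$. For $t=1,2$ the last fraction then tends to $q/a$, so that

$$\theta_t=\frac{\xi a-q}{c_t}+\frac qa+o(1).$$

Because $c_2=qc_1$, the last factor in (22) tends to $(1-q)(1-q/a)>0$. Fix $\xi>1$ so large that (22) is positive. Then $\pi$ is strictly better for all large $K$.

**Part b).** Since $a=1$, a server that completes a task is never idle again. For a server that is idle in slot 2, the expected number of idle slots among $2,\dots,T$ is

$$\Lambda_T=\sum_{t=2}^T\ \prod_{s=2}^{t-1}\Big(1-\frac{q^s}{2}\Big)\ \ge\ (T-1)\prod_{s=2}^{\infty}\Big(1-\frac{q^s}{2}\Big).$$

The infinite product is positive because $q<1$.

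Under the MP, the expected numbers of idle servers in slots 1 and 2 are $\frac12$ and $\frac12(1-\frac q2)$. Under $\pi$, they are $1$ and $\frac34(1-q)+\frac14(1-\frac q2)$. Hence

$$\mathrm E^\pi N_T-\mathrm E^{MP}N_T=\frac{5q-4}{8}\,\Lambda_T-\frac12,$$

which grows linearly in $T$ when $q>4/5$. ∎
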